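\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Distributed Empirical Risk Minimization with Nearly Linear
Total Communication for Every Convex Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total communication needed for regularized empirical risk
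minimization (ERM) when $n$ examples with $d$ features are divided
arbitrarily among machines. Batch methods exchange a $d$-dimensional vector
in every iteration, so their cost is $d$ times a factor that grows with the
condition number, the inverse accuracy, or the sample size. We show that this
product can be replaced by a sum. For arbitrary convex losses and an
arbitrary convex regularizer, neither smooth nor separable, the primal and the
dual problem can be solved to high accuracy with $\tO(d+n^{3/2}\sqrt{d+n})$
bits. When $d\ge n^3$ this is the cost of polylogarithmically many gradients,
and it is optimal up to logarithmic factors. For any sample size, smooth and
strongly convex problems with per-example condition number $\kappa$ need only
$\tO(d+\kappa^3)$ bits. The algorithm is an interior-point method that
transmits a short random sketch of each Newton step and tracks global
curvature by quasi-Newton updates. Its analysis rests on a new estimate: on
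every convex cone, the universal barrier has an almost linear gradient along
Gaussian steps far longer than the radius of the Dikin ellipsoid.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let the columns of $X=[X_1,\dots,X_K]\in\R^{d\times n}$ be training examples,
with the nonempty block $X_k$ and a convex loss $\xi_k$ known only to machine
$k$. The machines know a convex regularizer $g$ and wish to solve
\begin{equation}
\min_{w\in\R^d}\ P(w)\coloneqq \xi(X^\top w)+g(w),\qquad
\xi(X^\top w)\coloneqq\sum_{k=1}^K\xi_k(X_k^\top w),
\label{eq:primal}
\end{equation}
or its Fenchel dual
\begin{equation}
\min_{\alpha\in\R^n}\ D(\alpha)\coloneqq g^*(X\alpha)+\xi^*(-\alpha).
\label{eq:dual}
\end{equation}

\citet{LLW19} gave a quasi-Newton method for both problems that handles
general regularizers and is insensitive to how the data are partitioned.
Their main point about \eqref{eq:dual} is that curvature coupling different
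machines is worth learning. The obstacle they identify is that forming
$X\alpha$, like forming a primal gradient, takes a $d$-dimensional message.
Their method sends such a message in every iteration, and they leave the
shortening of these messages, for sparse solutions, to future work.

For a general regularizer, all the bounds we know have the form of a product.
First-order and quasi-Newton methods pay $d$ times a power of the condition
number or of $1/\epsilon$. Cutting-plane methods pay $\tO(d\min\{n,d\})$,
which for $n\le d$ is no better than sending the whole data set. When $g$ is
quadratic the product can be avoided, because a random projection of the
features preserves $\|X\alpha\|$. For general $g$, no one-shot compression of
the data is possible (Proposition~\ref{prop:lower}). Tools that follow
individual coordinates, such as active sets, do not apply either, since an
arbitrary convex function has no distinguished coordinates.

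We prove that the product is nevertheless avoidable for every convex $g$. In
high dimension, the entire optimization costs about as much communication as
announcing its answer.

\subsection{Contributions}
\begin{itemize}
\item We solve \eqref{eq:primal} and \eqref{eq:dual} to accuracy $\epsilon$
with $\tO(d+n^{3/2}\sqrt{d+n})$ bits in $\tO(\sqrt{d+n})$ rounds
(Theorem~\ref{thm:erm}). Accuracy and scaling enter only through logarithms,
and local computation is polynomial. For $n\le d$ this improves on $nd$ by the
factor $\min\{n,\sqrt{d/n}\}$, up to logarithms. The result covers matrix
norms, overlapping group norms, total variation, and arbitrary convex
constraints.
\item We give bounds that are only logarithmic in $n$
(Theorem~\ref{thm:nfree}). They are $\tO(d+\kappa^3)$ for smooth losses and a
regularizer that is strongly convex in any norm, and $\tO(d+(R/\epsilon)^6)$
for Lipschitz losses and a model class with Rademacher constant $R$.
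\item Both results come from a theorem on conic programming
(Theorem~\ref{thm:conic}). A system of $m$ linear equations over any known
convex cone in $\R^N$ can be solved from $\tO(N+m^{3/2}\sqrt N)$ scalar
measurements of its $mN$ coefficients.
\item The main new tool is Lemma~\ref{lem:gauss}. Self-concordance controls a
barrier within local distance one. We control the gradient and Hessian of the
universal barrier after a Gaussian step of local length nearly $N^{1/4}$.
\end{itemize}
The term $d$ is necessary. We do not know the optimal size of the additive
terms.

\subsection{Organization}
Section~\ref{sec:alg} presents the algorithm in conic form and
Section~\ref{sec:analysis} states its guarantees. Section~\ref{sec:erm}
applies it to ERM and gives the lower bounds. Earlier work is discussed in
Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. Proofs not
given in the text are in Appendix~\ref{app:proofs}.

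\subsection{Notation and Assumptions}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for
the Frobenius norm, and $\|h\|_H=(h^\top Hh)^{1/2}$. In statements about ERM,
$\tO$ hides powers of the logarithms of $n$, $d$, $1/\epsilon$, and the scale
parameters. Our only assumption besides convexity fixes that scale.

\begin{assumption}
\label{as:erm}
For a known $B\ge2$, the following hold.
\begin{enumerate}
\item $\|X\|\le B$, and each $\xi_k$ is convex and $B$-Lipschitz with
$\xi_k(0)=0$.
\item The function $g$ is closed and convex, $|g|\le B$ on $\dom g$, and
$\{\|w\|\le1/B\}\subseteq\dom g\subseteq\{\|w\|\le B\}$.
\end{enumerate}
\end{assumption}

Only $\log B$ appears in the bounds. An unconstrained problem is put in this
form by restricting $g$ to a ball containing a solution. A loss such as the
squared hinge is replaced by a Lipschitz extension from the bounded set
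$X_k^\top\dom g$. The function $D$ is the dual of the problem so normalized.

\section{Algorithm}
\label{sec:alg}

We describe the method for the feasibility problem
\begin{equation}
\text{find } x\in\cC \text{ such that } Ax=b,
\label{eq:conic}
\end{equation}
where the closed convex cone $\cC\subset\R^N$ and the vector $b\in\R^m$ are
known and $A\in\R^{m\times N}$ is not. For ERM, $N=O(d+n)$ and $m=O(n)$. The
dual cone is $\cC^*=\{v:\ip vx\ge0\text{ for all }x\in\cC\}$.

\begin{assumption}
\label{as:conic}
For a known $\Lambda\ge N$, the following hold.
\begin{enumerate}
\item $I\preceq AA^\top\preceq\Lambda^2I$.
\item A known vector $v^0$ satisfies $\|x\|\le\Lambda\ip{v^0}{x}$ on $\cC$,
and $v^0=A^\top y^0$ for some $y^0$ with $\|y^0\|\le1$ and $b^\top y^0=1$.
\item Some $x^*$ with $Ax^*=b$ is the center of a ball of radius $1/\Lambda$
contained in $\cC$.
\end{enumerate}
\end{assumption}

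Put $\ell=\log\Lambda$. Throughout, $\eta>0$ is a sufficiently small absolute
constant. In expressions that display $\eta$, such as $O(\eta^2)$, the hidden
constant is independent of $\eta$. Increasing $\Lambda$ preserves
Assumption~\ref{as:conic}, so we take $\Lambda$ larger than a constant
depending on $\eta$.

\subsection{Communication Cost Model}
As in \citet{LLW19}, a round is one \emph{allreduce}: each machine contributes
a vector and all machines receive the sum. Our vectors are integer valued, and
a round is charged the number of bits allotted to the sum. Up to a constant,
this is what each machine sends and receives on a binary tree. The machines
share a source of randomness and compute locally in real arithmetic.

The conic algorithm learns about $A$ only through \emph{queries}. A query
$(y,x)$ returns the scalar $y^\top Ax$ with an arbitrary error of size at most
$\delta=\Lambda^{-c_0}$, where $c_0$ is a large absolute constant. Thus $Ax$
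costs $m$ queries and $A^\top y$ costs $N$. In Section~\ref{sec:erm}, a batch
of queries becomes one allreduce with $O(\ell)$ bits per query.

\subsection{The Barrier and Its Local Models}
On $\inte\cC^*$ we use the universal barrier
\[
F(v)\coloneqq\log\int_{\cC}e^{-\ip vx}\,dx .
\]
The log-concave probability measure $\mu_v$ on $\cC$ with density proportional
to $e^{-\ip vx}$ has mean $-\nabla F(v)$ and covariance $\nabla^2F(v)$. We
use the following classical facts \citep{NN94,Gul96,BE15}. The function $F$ is
a self-concordant barrier with $F(\theta v)=F(v)-N\log\theta$. Writing
$W=\nabla^2F(v)$, we have
\[
-\ip{\nabla F(v)}{v}=\|v\|_W^2=\|\nabla F(v)\|_{W^{-1}}^2=N .
\]
If $\|h\|_W=\theta<1$, then $v+h\in\inte\cC^*$, $-\nabla F(v)+Wh\in\cC$, and
\begin{equation}
(1-\theta)^2W\preceq\nabla^2F(v+h)\preceq(1-\theta)^{-2}W.
\label{eq:sc}
\end{equation}

We also use the theorem of \citet{Kla23}. Every log-concave random vector
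$Y\in\R^N$ with mean zero and identity covariance satisfies, for all smooth
$\varphi$,
\begin{equation}
\Var\varphi(Y)\le\psi^2\,\E\|\nabla\varphi(Y)\|^2,\qquad
1\le\psi^2=O(\log 2N).
\label{eq:kls}
\end{equation}

Exact derivatives of $F$ are not needed. A \emph{model at $v$} is a pair
$(x,H)$ with $H\succ0$ and
\begin{equation}
\|x+\nabla F(v)\|_{H^{-1}}\le\eta^2,\qquad
\|H^{-1/2}\nabla^2F(v)H^{-1/2}-I\|_F\le\eta^2 .
\label{eq:model}
\end{equation}
Computing a model takes no queries. By the facts above, a model satisfies
$\|x\|_{H^{-1}}\le2\sqrt N$ and
\begin{equation}
v+h\in\cC^*\quad\text{and}\quad x+Hh\in\cC\qquad
\text{whenever }\|h\|_H\le\tfrac12 .
\label{eq:dikin}
\end{equation}
We write $\Gamma\coloneqq AHA^\top$. This matrix plays the role of the Hessian
of $g^*(X\alpha)$ in \eqref{eq:dual}, including its off-diagonal blocks.

\subsection{Compressing the Update Direction}
Let $r$ be the initial residual. We follow the path $Ax\approx b+\rho r$ as
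$\rho$ decreases from one. A Newton step would add $A^\top u$ to $v$, for some
$u\in\R^m$, at a cost of $N$ queries. We instead add an unbiased estimate of
$A^\top u$ built from
\begin{equation}
s\coloneqq\big\lceil\eta^{-4}\psi^2\ell\,(\sqrt N+m)\big\rceil
\label{eq:s}
\end{equation}
queries. The error of this estimate can be far larger than the step itself,
and it is never removed: the perturbed point is the next iterate.
Algorithm~\ref{alg:main} gives the details. In it, $LL^\top$ approximates
$\Gamma^{-1}$, and $r$ and $e$ denote the measured vectors.

\begin{algorithm}[t]
\caption{Path following with compressed steps}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $v\leftarrow v^0$ and $\rho\leftarrow1$, and take a model $(x,H)$
at $v$.
\STATE Measure $r=Ax-b$ and the matrix $\widehat\Gamma$ in \eqref{eq:sketch}.
Set $L\leftarrow\widehat\Gamma^{-1/2}$.
\WHILE{$\lambda\coloneqq\rho\|L^\top r\|\ge2\eta$}
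\STATE Set $\rho_+\leftarrow(1-\eta/\lambda)\rho$.
\STATE Measure $e=Ax-b-\rho_+r$ and set $u\leftarrow LL^\top e$.
\hfill$\triangleright$ $m$ queries
\STATE Draw independent $\gamma_1,\dots,\gamma_s\sim\mathcal N(0,I_N)$.
\STATE Set $v_+\leftarrow v+\frac1s\sum_{i=1}^s
(u^\top AH^{1/2}\gamma_i)\,H^{-1/2}\gamma_i$.
\hfill$\triangleright$ $s$ queries
\STATE Set $(v,\rho)\leftarrow(v_+,\rho_+)$, take a model $(x,H)$ at $v$, and
update $L$ by Algorithm~\ref{alg:qn}.
\ENDWHILE
\STATE Repeat $\lceil6\ell\rceil$ times:
$x\leftarrow x-HA^\top LL^\top(Ax-b)$.
\hfill$\triangleright$ $N+m$ queries each
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\subsection{Maintaining Global Curvature}
Let $G\in\R^{N\times s'}$ be a fresh standard Gaussian matrix with
$s'=\lceil\eta^{-5}(m+\ell)\rceil$, and put
\begin{equation}
\widehat\Gamma\coloneqq\tfrac1{s'}\,AH^{1/2}GG^\top H^{1/2}A^\top .
\label{eq:sketch}
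\end{equation}
The matrix $\Gamma^{-1/2}AH^{1/2}G$ is standard Gaussian of size $m\times s'$.
The usual bounds on its extreme singular values give
\begin{equation}
(1-\eta^2)\Gamma\preceq\widehat\Gamma\preceq(1+\eta^2)\Gamma
\label{eq:sketchok}
\end{equation}
with probability at least $1-\Lambda^{-6}$. Forming $\widehat\Gamma$ costs
$ms'$ queries, and we do so only once. A product $\widehat\Gamma y$ costs
$s'+m$ queries in two rounds.

Algorithm~\ref{alg:qn} uses such products to find the directions in which $L$
has become inaccurate. It then applies a block Powell-symmetric-Broyden
update, after which $(L_+L_+^\top)^{-1}$ agrees with $\widehat\Gamma$ on the
columns of $LQ$.

\begin{algorithm}[t]
\caption{Quasi-Newton update of $L$}
\label{alg:qn}
\begin{algorithmic}[1]
\STATE Draw $G$, define $E=L^\top\widehat\Gamma L-I$ implicitly, and set
$q=\lceil20\ell\rceil$.
\FOR{$j=1,2,4,\dots$}
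\STATE Append standard Gaussian columns to $\Omega$ until
$\Omega\in\R^{m\times j}$.
\STATE Compute the new columns of $Y=(E/\eta)^q\Omega$.
\STATE Let $Q\in\R^{m\times p}$ hold the left singular vectors of $Y$ with
singular value at least $\Lambda^2$.
\STATE If $p<j$, leave the loop.
\ENDFOR
\STATE Compute $EQ$, and from it the symmetric matrix
$C=E-(I-QQ^\top)E(I-QQ^\top)$.
\RETURN $L_+=L(I+C)^{-1/2}$
\end{algorithmic}
\end{algorithm}

\section{Convergence and Communication Complexity Analysis}
\label{sec:analysis}

The first lemma explains why the compression error is harmless. When
$m\le\sqrt N$, the vector $\zeta$ below may have norm $N^{1/4}$ up to
logarithms, so \eqref{eq:sc} says nothing about $v+\zeta$.

\begin{lemma}
\label{lem:gauss}
Let $v\in\inte\cC^*$ satisfy $\|\nabla^2F(v)-I\|_F\le\eta^2$. Let $\Pi$ be an
orthogonal projector of rank $m$, and let $\zeta\sim\mathcal N(0,tI)$ with
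$0<t\le1/s$. With probability at least $1-5\Lambda^{-6}$, we have
$\|\zeta\|=O(\eta^2N^{1/4})$ and $\|\Pi\zeta\|=O(\eta^2)$, and for every $h'$
with $\|h'\|\le3\eta$ the point $v_+=v+\zeta+h'$ lies in $\inte\cC^*$ and
satisfies
\begin{gather*}
\|\nabla F(v_+)-\nabla F(v)-(\zeta+h')\|=O(\eta^2),\\
\|\nabla^2F(v_+)-I\|=O(\eta),\qquad
\|\Pi(\nabla^2F(v_+)-I)\Pi\|_F=O(\psi\eta).
\end{gather*}
\end{lemma}

The second lemma charges the cost of Algorithm~\ref{alg:qn} to the potential
$J(W)\coloneqq\tr W-\log\det W-m\ge0$.

\begin{lemma}
\label{lem:qn}
Suppose that $\|L^\top\Gamma L-I\|=O(\eta)$ and
$\Lambda^{-6}I\preceq H\preceq\Lambda^6I$. With probability at least
$1-\Lambda^{-5}$, Algorithm~\ref{alg:qn} uses $O((p+1)\ell(m+\ell))$ queries
in $O(\ell^2)$ rounds, where $p$ is its final rank, and
\[
\|L_+^\top\Gamma L_+-I\|\le6\eta,\qquad
J(L_+^\top\Gamma L_+)\le J(L^\top\Gamma L)-\frac{\eta^2p}{16}+1 .
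\]
\end{lemma}

At each test of the main loop we maintain the invariants
\begin{align}
\|Ax-b-\rho r\|_{\Gamma^{-1}}&\le\eta/4,\tag{I1}\label{I1}\\
\|L^\top\Gamma L-I\|&\le6\eta,\tag{I2}\label{I2}\\
\ip{x^*}{v}&\le26N\ell .\tag{I3}\label{I3}
\end{align}
Progress is measured by
\[
\Phi(v,\rho)\coloneqq F(v)-F(v^0)+\ip{x^*}{v-v^0}+N\log\rho .
\]

\begin{lemma}
\label{lem:bounds}
Under \eqref{I1} and \eqref{I3}, we have
$\Lambda^{-6}I\preceq H\preceq\Lambda^6I$ and $\|x\|,\|v\|\le\Lambda^3$. The
lower bound on $H$ needs only \eqref{I3}. If \eqref{I2} also holds and a step
is taken, then $\rho_+\ge\Lambda^{-8}$. Moreover, for all $v\in\inte\cC^*$ and
$\rho\ge\Lambda^{-8}$,
\begin{equation}
\Phi(v,\rho)\ge\tfrac12\ip{x^*}{v}-12N\ell .
\label{eq:philow}
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:step}
Condition on a state that satisfies \eqref{I1}--\eqref{I3} and from which a
step is taken. There is a random variable $\omega$ with $\E\omega=0$ and
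$\E\omega^2=O(\eta^2N^2\ell^2/s)$ such that the following hold with
probability at least $1-\Lambda^{-5}$. The point $v_+$ lies in $\inte\cC^*$,
and
\[
\Phi(v_+,\rho_+)\le\Phi(v,\rho)-\tfrac12\eta\sqrt N+\omega .
\]
Every model $(x_+,H_+)$ at $v_+$ satisfies \eqref{I1} with $\rho_+$ and
$\Gamma_+=AH_+A^\top$. The matrix $\Gamma^{-1/2}\Gamma_+\Gamma^{-1/2}-I$ has
spectral norm $O(\eta)$ and Frobenius norm $O(\psi\eta)$.
\end{lemma}

So there are $\tO(\sqrt N)$ iterations. Each spends $\tO(\sqrt N+m)$ queries
on the step and, on average, repairs $\tO(\sqrt m)$ directions of $L$.

\begin{theorem}
\label{thm:conic}
Under Assumption~\ref{as:conic}, with probability at least $9/10$,
Algorithm~\ref{alg:main} returns $x\in\cC$ with $\|Ax-b\|\le1/\Lambda$ after
\[
\big(N+m^{3/2}\sqrt N\big)\,\ell^{O(1)}\ \text{ queries in }\
\sqrt N\,\ell^{O(1)}\ \text{ rounds},
\]
and all query vectors have norm $\Lambda^{O(1)}$.
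\end{theorem}

\section{Solving the Primal and the Dual Problem}
\label{sec:erm}

\begin{theorem}
\label{thm:erm}
Let Assumption~\ref{as:erm} hold and let $0<\epsilon<1/2$. There is a protocol
using
\[
\tO\big(d+n^{3/2}\sqrt{d+n}\big)\ \text{ bits in }\
\tO\big(\sqrt{d+n}\big)\ \text{ rounds}
\]
with the following guarantee. With probability at least $1-\epsilon$, all
machines obtain the same $w$ and machine $k$ obtains the block $\alpha_k$ of a
vector $\alpha$, where
\[
P(w)\le\min P+\epsilon,\qquad D(\alpha)\le\min D+\epsilon .
\]
Finding $w$ takes $\mathrm{poly}(n,d,\log(B/\epsilon))$ local operations and
evaluations of $g$ and $\xi_k$. The same holds for $\alpha$ if the proximal
maps of the $\xi_k$ are available.
\end{theorem}

We prove the theorem in the next two subsections. Write $P^*=\min P$.

\subsection{Primal Problem}

\paragraph{Conic form.}
Let $U=2B^3$ and define the compact convex sets
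\[
Z_0=\{(z,t):g(z)\le t\le U\},\qquad
Z_k=\{(z,t):\|z\|\le2B^2,\ \xi_k(z)\le t\le U\}\quad(k\ge1).
\]
Let $\cC_k=\{\tau(z,t,1):\tau\ge0,\ (z,t)\in Z_k\}$ and
$\cC=\cC_0\times\dots\times\cC_K$, with variables $(z_k,t_k,\tau_k)$. For a
level $c$, let $Ax=b$ be the system
\begin{equation}
z_k-X_k^\top z_0=0\ \ (k\ge1),\qquad \tau_k=1\ \ (k\ge0),\qquad
\sum_{k=0}^Kt_k=c .
\label{eq:system}
\end{equation}
Then $N=d+n+2K+2$ and $m=n+K+2$, where $K\le n$.

Put $\bar c=(K+1)B^3$, so that $|P^*|\le\bar c$. We check that
Assumption~\ref{as:conic} holds with $\Lambda=(NB/\epsilon)^{O(1)}$ whenever
$P^*+\epsilon\le c\le\bar c$. The matrix $AA^\top$ is block diagonal with
blocks $I+X^\top X$, $I$, and $K+1$. For $v^0$ we take the average of the rows
$\tau_k=1$, which works because the sets $Z_k$ have radius $O(B^3)$.

For $x^*$, note that a minimizer of $P$ gives a solution of \eqref{eq:system}
in $\cC$ at level $P^*$. The point with all blocks equal to $(0,U/2,1)$ is a
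solution at level $\bar c$, and each $Z_k$ contains the ball of radius $1/B$
about $(0,U/2)$. The convex combination of these two solutions that has level
$c$ puts weight at least $\epsilon/(2\bar c)$ on the second. It is therefore
the center of a ball in $\cC$ of radius $(\epsilon/NB)^{O(1)}$.

Suppose that $x\in\cC$ and $\|Ax-b\|\le1/\Lambda$, and set $w=z_0/\tau_0$. Then
$g(w)\le t_0/\tau_0$ and $\xi_k(z_k/\tau_k)\le t_k/\tau_k$. Also
$\|z_k/\tau_k-X_k^\top w\|\le4B^2/\Lambda$ and
$|t_k/\tau_k-t_k|\le U/\Lambda$. Hence
$P(w)\le c+O(KB^3/\Lambda)\le c+\epsilon$.

\paragraph{Distributed implementation.}
The barrier of a product cone is the sum of the barriers of its factors, so we
use block-diagonal models. All machines hold block $0$ of $v$, $x$, and $H$,
and machine $k$ alone holds block $k$. The Gaussian vectors, the query
answers, and hence $r$, $\rho$, $L$, and $u$ are common knowledge. It follows
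that in every query $(y,x)$, all machines know $y$ and block $0$ of $x$, and
machine $k$ knows block $k$. By \eqref{eq:system}, $y^\top Ax$ is then a sum
of $K$ locally computable terms of size $\Lambda^{O(1)}$. Rounding each to a
multiple of $\delta/K$ answers the query with $O(\ell)$ bits. The updates of
$v$ and $x$ act block by block and need no further messages.

A model is computed without communication by sampling each factor of $\mu_v$,
with shared randomness for block $0$. The density can be evaluated from $g$ or
$\xi_k$. By Lemma~\ref{lem:bounds}, applied to the exact model, its second
moment is $\Lambda^{O(1)}$. Since $\|v\|\le\Lambda^3$, it is within a constant
factor of its maximum on a ball of radius $\Lambda^{-O(1)}$ about a known
small multiple of $(0,U/2,1)$. Under these conditions, sampling to total
variation error $\Lambda^{-O(1)}$ takes $\mathrm{poly}(N,\ell)$ operations
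\citep{LV06}. The empirical means and covariances of $\mathrm{poly}(N,\ell)$
samples satisfy \eqref{eq:model} with probability at least $1-\Lambda^{-5}$,
because log-concave marginals have exponential tails.

\paragraph{Searching for the level.}
We bisect on $c\in[-\bar c,\bar c]$, starting with the incumbent $w=0$. A run
is abandoned if it exceeds its budget or an operation becomes undefined. Its
output is accepted if $w\in\dom g$ and an estimate of $P(w)$, obtained to
accuracy $\epsilon$ by one allreduce, is at most $c+2\epsilon$. We make
$O(\ell)$ independent runs per level. If one is accepted, $c$ becomes the upper
endpoint, and otherwise it becomes the lower endpoint.

With probability at least $1-\epsilon$, no tested level $c\ge P^*+\epsilon$ is
rejected. An accepted point satisfies $P(w)\le c+3\epsilon$. So once the
interval has length at most $\epsilon$, we have $P(w)\le P^*+5\epsilon$.
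Rescaling $\epsilon$ and applying Theorem~\ref{thm:conic} proves the primal
part of Theorem~\ref{thm:erm}.

\subsection{Dual Problem}
Let $\xi^\nu$ be the Moreau envelope of $\xi$ with parameter
$\nu=\epsilon/(KB^2)$. Its blocks are $B$-Lipschitz and its gradient is
$(1/\nu)$-Lipschitz. Let $P^\nu$ and $D^\nu$ be the resulting objectives. We
have $D^\nu=D+\frac\nu2\|\cdot\|^2$, and $\|\alpha\|^2\le KB^2$ on $\dom D$.
Thus $D\le D^\nu\le D+\epsilon/2$.

Use the primal protocol to minimize $P^\nu$ to accuracy
$\epsilon'=\nu\epsilon^2/(32B^4)$, and set $\alpha=-\nabla\xi^\nu(X^\top w)$
locally. If $\bar w$ minimizes $P^\nu$, then
$\bar\alpha=-\nabla\xi^\nu(X^\top\bar w)$ minimizes $D^\nu$. Smoothness and
the optimality of $\bar w$ give
\[
\tfrac\nu2\|\alpha-\bar\alpha\|^2\le P^\nu(w)-P^\nu(\bar w)\le\epsilon' .
\]
The function $\beta\mapsto g^*(X\beta)-\beta^\top X^\top w-\xi^\nu(X^\top w)$
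is $2B^2$-Lipschitz. By the Fenchel--Young inequality it is at most $D^\nu$,
with equality at $\alpha$. Hence
\[
D(\alpha)\le D^\nu(\bar\alpha)+2B^2\|\alpha-\bar\alpha\|\le\min D+\epsilon .
\]
Running both protocols with $\epsilon/2$ in place of $\epsilon$ completes the
proof of Theorem~\ref{thm:erm}.\qed

\subsection{Large Sample Sizes}
Since $n^{3/2}\sqrt{d+n}=O(d+n^3)$, the number of examples enters
Theorem~\ref{thm:erm} additively. Subsampling transfers this property to the
condition number and to the accuracy.

\begin{theorem}
\label{thm:nfree}
Let $P(w)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top w)+g(w)$, where $g$ is as in
Assumption~\ref{as:erm}, $\|a_i\|\le B$, and each $\phi_i$ is convex and
$B$-Lipschitz with $\phi_i(0)=0$. For any partition of the examples, the
machines can find $w$ with $P(w)\le P^*+\epsilon$, with probability at least
$2/3$, at the following costs.
\begin{enumerate}
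\item Suppose that each $\phi_i'$ is $1$-Lipschitz, that $g$ is
$(1/\kappa)$-strongly convex in some norm with $\kappa\ge1$, and that each
$a_i$ has dual norm at most one. Then $\tO(d+\kappa^3)$ bits suffice.
\item Suppose that each $\phi_i$ is $1$-Lipschitz and that, for independent
random signs $\sigma_j$,
\[
\E\sup_{w\in\dom g}\sum_{j=1}^{n'}\sigma_ja_{i_j}^\top w\le R\sqrt{n'}
\]
for all $n'$ and all $i_1,\dots,i_{n'}$. Then $\tO(d+(R/\epsilon)^6)$ bits
suffice.
\end{enumerate}
\end{theorem}

For comparison, accelerated batch methods send $\tO(d\sqrt\kappa)$ numbers in
the first setting.

\subsection{Lower Bounds}
Two standard reductions show that the term $d$ and the use of interaction are
both necessary.

\begin{proposition}
\label{prop:lower}
Let $K=2$ and let $g$ be the indicator function of the unit $\ell_1$ ball.
Consider randomized protocols that succeed with probability at least $2/3$ on
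all instances with $B=\mathrm{poly}(d)$.
\begin{enumerate}
\item Giving both machines a common $w$ with $P(w)\le P^*+1/5$ takes
$\Omega(d)$ bits, already for $n=2$.
\item For $3\le n\le d/2$, estimating $P^*$ within $1/5$ after a single
message from machine 1 to machine 2 takes $\Omega(nd)$ bits.
\end{enumerate}
\end{proposition}

\section{Related Works}
\label{sec:related}

\paragraph{Distributed ERM.}
\citet{LLW19} and the block-diagonal dual methods discussed there count rounds
of $\Theta(d)$ numbers. \citet{AS15} prove lower bounds on the number of
rounds for structured classes of algorithms. Our results do not conflict with
these, since we use many short rounds. Messages can be shortened after a sparse
support has been identified \citep{GIMA18,LCL20}, and few rounds suffice for
sparse estimation from randomly partitioned data \citep{WKSZ17}. Both
approaches need special regularizers. \citet{ADFS19} obtain sublinear
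communication for certain statistical problems, and observe that linear
communication is necessary for $\ell_1$-bounded models. \citet{DKS19} prove
quadratic one-way lower bounds for linear prediction.
Proposition~\ref{prop:lower} is in the spirit of these two results. For
quadratic $g$, random projection of the features with iterative refinement
\citep{ZMJYZ13,PW16} already separates $d$ from $n$, with a smaller additive
term than ours.

\paragraph{Bit complexity of convex programs.}
\citet{VWW20} and \citet{GLPSWY24} study regression and linear programming.
The latter solve well-scaled linear programs with $m$ equations using
$\tO(Km^{1.5}+m^2)$ words. There each variable and its column belong to one
machine, which in our terms is a split by features with a separable
regularizer. In \eqref{eq:system}, the column of a feature is spread over all
machines and the cone couples all features.

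\paragraph{Sources of the techniques.}
The closest algorithmic precedent is the stochastic central path of
\citet{CLS19}, which replaces a Newton step by an unbiased random estimate.
\citet{LSZ19} and \citet{SY21} use sketches for this purpose, and
\citet{BLSS20} use heavy-hitter sketches to follow the coordinates that
change. These analyses control the error one coordinate or one small block at
a time. Lemma~\ref{lem:gauss} replaces that control on an arbitrary cone.

\citet{LLV20} introduced strong self-concordance and connected it, for the
universal and entropic barriers, to the isoperimetric constant in
\eqref{eq:kls}. The first bound in \eqref{eq:derivs} below is their
observation. Our use of a diffusion to control a covariance matrix is inspired
by stochastic localization \citep{Eld13}. The potential $\Phi$ is in the
tradition of \citet{TY90}, and $J$ is due to \citet{BN89}.
Algorithm~\ref{alg:qn} combines the update of \citet{Pow70}, in block form,
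with randomized subspace iteration \citep{HMT11}. The reduction in
Theorem~\ref{thm:nfree} uses the gradient correction of \citet{SSZ14}, a
variance bound of \citet{XZ14}, and the stability argument of \citet{BE02}.

\section{Conclusions}
\label{sec:concl}
For every convex regularizer, the dimension and the difficulty of a
distributed ERM problem contribute additively to its communication cost. For
$n\ge2$ and $d\ge n^3$, the worst-case cost is $d$ up to logarithmic factors.
This is a complexity result. The local sampling is polynomial but expensive,
and $\tO(\sqrt{d+n})$ rounds would be costly on a network with high latency.
It remains open whether $\tO(d+n^2)$ bits suffice for every regularizer, and
how far the number of rounds can be reduced at nearly linear communication.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gauss}}
We couple $v+\zeta$ with a diffusion that adapts to the local metric, and
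control the derivatives of $F$ along the diffusion by It\^o's formula.

\paragraph{Derivative bounds.}
At any point of $\inte\cC^*$, let $W=\nabla^2F$ and let
$\sigma_1,\dots,\sigma_N$ be the columns of $W^{-1/2}$. We regard $D^3F[h]$
and $D^4F[h,h]$ as symmetric matrices. Then
\begin{equation}
\begin{aligned}
\|W^{-1/2}D^3F[h]\,W^{-1/2}\|_F&\le2\psi\|h\|_W,\\
\Big\|W^{-1/2}\sum_iD^4F[\sigma_i,\sigma_i]\,W^{-1/2}\Big\|_F
&\le6\psi^2\sqrt N .
\end{aligned}
\label{eq:derivs}
\end{equation}
To see this, change coordinates so that $W=I$, and let $Y$ be a centered
sample from the measure $\mu$ at that point. Up to sign, the derivatives of
$F$ are cumulants. For symmetric $Z$, this gives
\begin{align*}
\ip{Z}{D^3F[h]}&=-\Cov(Y^\top ZY,\ip hY),\\
\Big\langle Z,\sum_iD^4F[\sigma_i,\sigma_i]\Big\rangle
&=\Cov(Y^\top ZY,\|Y\|^2)-2\tr Z .
\end{align*}
By \eqref{eq:kls}, $\Var(Y^\top ZY)\le4\psi^2\|Z\|_F^2$, and in particular
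$\Var\|Y\|^2\le4\psi^2N$. The Cauchy--Schwarz inequality now gives
\eqref{eq:derivs}.

\paragraph{A tail bound.}
Let $\beta$ be a standard Brownian motion in $\R^N$. Let
$M_a=\sum_i\int_0^aT_i\,d\beta^i$, where the $T_i$ are adapted symmetric
matrices of order at most $N+1$ with $\sum_iT_i^2\preceq\varsigma^2I$. Put
$\vartheta=\sqrt{t\ell}$. We use the standard bound
\begin{equation}
\Pr\Big(\sup_{a\le t}\|M_a\|>4\varsigma\vartheta\Big)
\le2(N+1)e^{-8\ell}\le\Lambda^{-6}.
\label{eq:tail}
\end{equation}
Indeed, the second derivative of $\tr\exp$ at $M$ in direction $T$ is at most
$\tr(e^MT^2)$. Hence $e^{-\theta^2\varsigma^2a/2}\tr e^{\theta M_a}$ is a
nonnegative supermartingale, and the maximal inequality with
$\theta=\pm4\vartheta/(\varsigma t)$ gives \eqref{eq:tail}. The bound also
holds for a vector martingale $M=\int\Sigma\,d\beta$ with
$\|\Sigma\|_F\le\varsigma$, by applying it to
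$\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$.

\paragraph{The coupling.}
By \eqref{eq:s},
\begin{equation}
\psi\vartheta\le\eta^2\min\{N^{-1/4},m^{-1/2}\},\qquad
t\psi^2\sqrt N\le\eta^4 .
\label{eq:small}
\end{equation}
Realize $\zeta$ as $\beta_t$. Let $V_0=v$ and $dV_a=W_a^{-1/2}d\beta_a$, where
$W_a=\nabla^2F(V_a)$. It\^o's formula gives $W_a=W_0+M_a+R_a$ with
\[
dM=\sum_iT_i\,d\beta^i,\quad T_i=D^3F[\sigma_i],\qquad
dR=\tfrac12\sum_iD^4F[\sigma_i,\sigma_i]\,da,
\]
and
\begin{equation}
d\nabla F(V)=W^{1/2}d\beta+\tfrac12\sum_iT_i\sigma_i\,da .
\label{eq:itograd}
\end{equation}
Stop these processes at the first time $\tau$ at which $\|W_a-I\|=1/2$ or
$\|M_a\|=20\psi\vartheta$. Until then the diffusion coefficient is smooth and
bounded, and $V$ stays at distance at least $\sqrt{2/3}$ from the boundary of
$\cC^*$. So the stopped process is well defined.

Before $\tau$, we have $W\preceq2I$. The symmetry of $D^3F$ and
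\eqref{eq:derivs} then give
\[
h^\top\sum_iT_i^2\,h\le2\sum_ih^\top T_iW^{-1}T_ih
=2\sum_{i,j}D^3F[h,\sigma_i,\sigma_j]^2\le16\psi^2\|h\|^2 .
\]
Also by \eqref{eq:derivs}, $\|dR/da\|_F\le6\psi^2\sqrt N$. The drift in
\eqref{eq:itograd} has norm at most $2\psi\sqrt N$, since its inner product
with $h$ is $\frac12\tr(W^{-1/2}D^3F[h]W^{-1/2})$. By \eqref{eq:small}, both
drifts contribute $O(\eta^4)$ up to time $\min\{t,\tau\}$. On this interval we
therefore have the deterministic bound
\[
\|W_a^{\pm1/2}-I\|_F\le\|W_a-I\|_F
\le\eta^2+20\psi\vartheta\sqrt N+6\eta^4=O(\eta^2N^{1/4}).
\]

Apply \eqref{eq:tail} to $\beta$, to $\Pi\beta$, and to the three stopped
martingales $M$ and $\int(W^{\pm1/2}-I)\,d\beta$. All five bounds hold with
probability at least $1-5\Lambda^{-6}$, and we work on that event. The first
two give $\|\zeta\|\le4\eta^2N^{1/4}$ and $\|\Pi\zeta\|\le4\eta^2$. The third
gives $\|M_a\|\le16\psi\vartheta$, so $\|W_a-I\|=O(\eta^2)$ and $\tau>t$. It
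also gives
\[
\|\Pi(W_t-I)\Pi\|_F\le\eta^2+16\psi\vartheta\sqrt m+6\eta^4=O(\eta^2).
\]
The last two martingales have norm
$4\vartheta\cdot O(\eta^2N^{1/4})=O(\eta^4)$. Hence
\[
\|V_t-v-\zeta\|=O(\eta^4),\qquad
\|\nabla F(V_t)-\nabla F(v)-\zeta\|=O(\eta^4).
\]

Finally, $v_+-V_t=h'+O(\eta^4)$ has norm $O(\eta)$. By \eqref{eq:sc}, the
segment from $V_t$ to $v_+$ lies in $\inte\cC^*$, and
$\|\nabla^2F-I\|=O(\eta)$ along it. Integrating along the segment gives
$\nabla F(v_+)-\nabla F(V_t)=h'+O(\eta^2)$ and, by \eqref{eq:derivs},
$\|\nabla^2F(v_+)-W_t\|_F=O(\psi\eta)$. All claims follow.\qed

\subsection{Proof of Lemma~\ref{lem:qn}}
Let $E_*=L^\top\Gamma L-I$. Assume \eqref{eq:sketchok} and $\|G\|\le\Lambda$.
Then $\|E-E_*\|\le2\eta^2$ and $\|E\|=O(\eta)$. Since
$\|E/\eta\|^q\le\Lambda^{O(1)}$ and $\|L\|\le2\Lambda^3$, query errors are
amplified by at most $\Lambda^{O(1)}$. For large $c_0$, the computed $Y$ is
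therefore within one of $(E/\eta)^q\Omega$ in spectral norm, and the computed
$C$ is within $\Lambda^{-2}$ of the exact one in Frobenius norm.

The loop ends with $j\le2m$. Appending columns does not decrease singular
values, so $j\le2p+1$ at exit. This gives the bounds on queries and rounds.

Order the eigenvectors of $E$ by decreasing absolute eigenvalue. Let $U_i$
hold the first $i$ of them, and let $j'$ be the number of eigenvalues that
exceed $2\eta$ in absolute value. An $i\times i$ standard Gaussian matrix has
least singular value below $\theta$ with probability $O(\sqrt i\,\theta)$
\citep{SST06}. So, with total failure probability at most $\Lambda^{-5}$, we
may also assume that $\|\Omega\|\le\Lambda$ and that in every pass all
singular values of $U_{\min\{j,j'\}}^\top\Omega$ are at least $\Lambda^{-8}$.
Note that $2^q\ge\Lambda^{13}$. Write $\Pi=QQ^\top$ for the final $Q$.

\paragraph{The selected directions have large error.}
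A unit vector $z$ in the range of $Q$ equals $Yc$ with $\|c\|\le\Lambda^{-2}$.
Its component along the eigenvalues in $[-\eta,\eta]$ has norm at most
$(\Lambda+1)\Lambda^{-2}\le1/2$. Hence $\|Ez\|\ge\eta/2$. Since $C\Pi=E\Pi$,
\begin{equation}
\|C\|_F^2\ge\eta^2p/4 .
\label{eq:Clow}
\end{equation}

\paragraph{The remaining error is small.}
If $j\le j'$, then all $j$ singular values of $U_j^\top Y$ are at least
$2^q\Lambda^{-8}-1\ge\Lambda^2$, and the loop continues. So $j>j'$ at exit.

Let $z$ be a unit vector in the span of the eigenvectors whose eigenvalues
exceed $4\eta$ in absolute value. There is $c$ with
$U_{j'}^\top(E/\eta)^q\Omega c=U_{j'}^\top z$ and $\|c\|\le\Lambda^84^{-q}$.
Then $\|Yc-z\|\le(2^q\Lambda+1)\|c\|$ and $\|(I-\Pi)Yc\|\le\Lambda^2\|c\|$.
Thus $\|(I-\Pi)z\|\le3\Lambda^92^{-q}\le\eta$, and
\[
\|E-C\|\le\|(I-\Pi)E\|\le4\eta+\eta\|E\|\le5\eta .
\]
It follows that $\|C\|=O(\eta)$ and that
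\[
L_+^\top\Gamma L_+-I=(I+C)^{-1/2}(E_*-C)(I+C)^{-1/2}
\]
has norm at most $5\eta+O(\eta^2)\le6\eta$, rounding included.

\paragraph{The potential.}
With the exact $C$, the change in $J$ is
\[
\tr\big[((I+C)^{-1}-I)(I+E_*)\big]+\log\det(I+C)
=-\ip{C}{E_*}+\big(\tfrac12+O(\eta)\big)\|C\|_F^2 .
\]
The matrices $C$ and $E-C$ are orthogonal, so $\ip CE=\|C\|_F^2$. Since $C$
has rank at most $2p$, \eqref{eq:Clow} gives
\[
|\ip{C}{E-E_*}|\le2\eta^2\sqrt{2p}\,\|C\|_F=O(\eta)\|C\|_F^2 .
\]
The change is thus at most $-\|C\|_F^2/4\le-\eta^2p/16$. The rounding error in
$C$ adds less than one.\qed

\subsection{Proof of Lemma~\ref{lem:bounds}}
By Assumption~\ref{as:conic}, $\|z\|\le\Lambda\ip{x^*}{z}$ for all
$z\in\cC^*$. Apply this to $v$, and to the points $v\pm h$ in
\eqref{eq:dikin}. With \eqref{I3}, we obtain
\[
\max\{\|v\|,\|H^{-1/2}\|\}\le2\Lambda\ip{x^*}{v}\le\Lambda^3 .
\]

The initial model satisfies $|\ip{v^0}{x}-N|\le2\eta^2\sqrt N$ by
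\eqref{eq:model}, and so $\|x\|\le2N\Lambda$. Also $\ip{v^0}{x^*}=1$, so
$\|b\|\le\Lambda^2$. These facts give $\|r\|\le\Lambda^4/2$ and
$\ip{y^0}{b+\rho r}\le2N$ for $\rho\in[0,1]$.

For the current model, \eqref{eq:dikin} gives
$\|y^0\|_\Gamma=\|v^0\|_H\le2\ip{v^0}{x}$. Then \eqref{I1} yields
\[
\ip{v^0}{x}=\ip{y^0}{Ax}\le2N+\tfrac\eta2\ip{v^0}{x},
\]
so $\ip{v^0}{x}\le3N$. Applying Assumption~\ref{as:conic} to $x$ and to
$x\pm Hh$ gives $\max\{\|x\|,\|H^{1/2}\|\}\le6N\Lambda\le\Lambda^3$.

Since $\Gamma\succeq\Lambda^{-6}I$, \eqref{I2} implies $\|L\|\le2\Lambda^3$
and $\|L^\top r\|\le\Lambda^7$. A step requires $\lambda\ge2\eta$, and then
$\rho_+\ge\rho/2\ge\eta\Lambda^{-7}\ge\Lambda^{-8}$.

For \eqref{eq:philow}, put $x^0=-\nabla F(v^0)$ and $\theta=\Lambda^{-4}$.
Since $\|x^0\|\le N\Lambda$, we have $x^*/2-\theta x^0\in\cC$. The convex
function $F+\ip{x^0}{\cdot}$ is minimized at $v^0$. Hence
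\[
F(v)+\tfrac12\ip{x^*}{v}\ge F(\theta v)+\ip{x^0}{\theta v}+N\log\theta
\ge F(v^0)+N-4N\ell .
\]
Now use $\ip{x^*}{v^0}=1$ and $N\log\rho\ge-8N\ell$.\qed

\subsection{Proof of Lemma~\ref{lem:step}}
By Lemma~\ref{lem:bounds}, query errors are amplified by at most
$\Lambda^{O(1)}$ as long as $\max_i\|\gamma_i\|\le\Lambda$. We take $c_0$
large enough to absorb them below. Change coordinates by $v\mapsto H^{1/2}v$,
$x\mapsto H^{-1/2}x$, and $A\mapsto AH^{1/2}$. This changes $F$ by a constant
and makes $H=I$. Let $\Pi$ be the projector onto the range of $A^\top$, so
that $\|Az\|_{\Gamma^{-1}}=\|\Pi z\|$.

\paragraph{The intended step.}
Let $\bar r=L^\top r/\|L^\top r\|$. By \eqref{I1} and \eqref{I2},
\[
L^\top(Ax-b)=\lambda\bar r+f,\qquad L^\top e=\eta\bar r+f',\qquad
\|f\|,\|f'\|\le\eta/3 .
\]
The vector $h=A^\top u$ therefore satisfies $0<\|h\|\le2\eta$. Since $Ax^*=b$
and $\lambda\ge2\eta$,
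\begin{equation}
\ip{x^*-x}{h}=-\ip{\lambda\bar r+f}{\eta\bar r+f'}
\le-\tfrac23\lambda\eta+\tfrac49\eta^2\le-\tfrac13\lambda\eta .
\label{eq:descent}
\end{equation}
Moreover, \eqref{I2} gives
\begin{equation}
\|e-Ah\|_{\Gamma^{-1}}=\|e-\Gamma LL^\top e\|_{\Gamma^{-1}}
\le6\eta\|e\|_{\Gamma^{-1}}=O(\eta^2).
\label{eq:solve}
\end{equation}

\paragraph{The actual step.}
Without query errors, the step would be
$\Delta=\frac1s\sum_i\ip{h}{\gamma_i}\gamma_i$, which has mean $h$. Define
$\omega=\ip{x^*-x}{\Delta-h}$. By \eqref{eq:dikin} and \eqref{I3},
$\|x^*\|\le2\ip{x^*}{v}\le52N\ell$ in the present coordinates, so
$\|x^*-x\|\le54N\ell$. The Gaussian fourth-moment formula gives
\[
\E\omega^2\le2\|x^*-x\|^2\|h\|^2/s=O(\eta^2N^2\ell^2/s).
\]

Let $\bar h=h/\|h\|$ and $\chi=\frac1s\sum_i\ip{\bar h}{\gamma_i}^2$. The
components of the $\gamma_i$ orthogonal to $\bar h$ are independent of the
components along $\bar h$. Given $\chi$, we may therefore write
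\[
\Delta=\chi h+(I-\bar h\bar h^\top)\zeta,\qquad
\zeta\sim\mathcal N(0,tI),\quad t=\chi\|h\|^2/s .
\]
With probability at least $1-\Lambda^{-5}$, we have $|\chi-1|\le\eta$ (so
$t\le1/s$), $\max_i\|\gamma_i\|\le\Lambda$, and the conclusions of
Lemma~\ref{lem:gauss}. Since $\Pi\bar h=\bar h$, we then have
$|\ip{\bar h}{\zeta}|=O(\eta^2)$. The actual step is thus
\[
\widehat\Delta=v_+-v=\zeta+h',\qquad h'=h+O(\eta^2),\qquad
\|\widehat\Delta\|=O(\eta N^{1/4}).
\]
Lemma~\ref{lem:gauss} and \eqref{eq:model} show that $v_+\in\inte\cC^*$ and
\begin{equation}
\nabla F(v_+)=-x+\widehat\Delta+O(\eta^2).
\label{eq:newgrad}
\end{equation}
They also give $\|H_+-I\|=O(\eta)$ and $\|\Pi(H_+-I)\Pi\|_F=O(\psi\eta)$,
which imply the claims about $\Gamma_+$.

By \eqref{eq:newgrad}, $x_+=x-\zeta-h+O(\eta^2)$. Together with
\eqref{eq:solve} and $\|\Pi\zeta\|=O(\eta^2)$, this gives
\[
\|Ax_+-b-\rho_+r\|_{\Gamma_+^{-1}}=O(\eta^2)\le\eta/4 .
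\]

\paragraph{The potential.}
Convexity gives $F(v_+)-F(v)\le\ip{\nabla F(v_+)}{\widehat\Delta}$. Using
\eqref{eq:newgrad} and then \eqref{eq:descent},
\begin{align*}
\Phi(v_+,\rho_+)-\Phi(v,\rho)
&\le\ip{x^*-x}{\Delta}+O(\eta^2\sqrt N)+N\log(1-\eta/\lambda)\\
&\le\omega-\eta\Big(\frac\lambda3+\frac N\lambda\Big)+O(\eta^2\sqrt N).
\end{align*}
Since $\lambda/3+N/\lambda\ge\sqrt N$, the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:conic}}
Initially $\Phi=0$ and $\ip{x^*}{v^0}=1$, so \eqref{I3} holds.
Lemma~\ref{lem:bounds} then gives $\Gamma\succeq\Lambda^{-6}I$, so the
measurement error in $r$ satisfies \eqref{I1}. Invariant \eqref{I2} follows
from \eqref{eq:sketchok}.

Let $T=\lceil27\sqrt N\ell/\eta\rceil$, and note that $T\le s$. Let $\omega_i$
be the variable of Lemma~\ref{lem:step} in iteration $i$. Set $\omega_i=0$ if
the loop has ended or an invariant has failed before that iteration. The
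$\omega_i$ are martingale differences. By Kolmogorov's inequality, all their
partial sums up to time $T$ are at most $N\ell$, except with probability
$O(\eta^2T/s)\le1/20$. The exceptional events of the initialization and of
Lemmas~\ref{lem:qn} and~\ref{lem:step} in the first $T$ iterations have total
probability $O(T\Lambda^{-5})\le1/20$. Assume that none of these events
occurs.

Suppose that the invariants hold before each of the first $j\le T$ steps.
Lemma~\ref{lem:step} gives \eqref{I1} after step $j$. With
\eqref{eq:philow}, it also gives
\[
\tfrac12\ip{x^*}{v}-12N\ell\le\Phi(v,\rho)\le N\ell-\tfrac12j\eta\sqrt N .
\]
Hence \eqref{I3} holds. Since $\ip{x^*}{v}\ge0$, we also get
$j\le26\sqrt N\ell/\eta<T$. The hypotheses of Lemma~\ref{lem:qn} now hold, by
Lemmas~\ref{lem:bounds} and~\ref{lem:step}, and it restores \eqref{I2}. By
induction, the loop ends in fewer than $T$ iterations with all invariants
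intact.

At exit $\lambda<2\eta$, so $\|Ax-b\|_{\Gamma^{-1}}\le3\eta$. Up to query
errors, each final correction multiplies this residual by at most $6\eta$, and
adds to $x$ a vector $Hh$ with $\|h\|_H$ at most twice the residual. These
norms sum to less than $1/2$, so the output lies in $\cC$ by \eqref{eq:dikin}.
The final residual is at most $\Lambda^{-6}$ in the $\Gamma^{-1}$ norm. Since
$\|\Gamma\|\le\Lambda^8$, we get $\|Ax-b\|\le1/\Lambda$.

It remains to count queries. Replacing $\Gamma$ by $\Gamma_+$ changes
$W=L^\top\Gamma L$ by at most $\psi$ in Frobenius norm. Along this change,
$\nabla J(W)=I-W^{-1}$ has Frobenius norm at most $\sqrt m$, so $J$ increases
by at most $\psi\sqrt m$. Initially $J\le m$, and always $J\ge0$. By
Lemma~\ref{lem:qn}, the ranks $p$ therefore sum to $O(m+T\psi\sqrt m)$. The
total number of queries is
\[
O\Big(ms'+T(m+s)+\ell(m+\ell)(m+T\psi\sqrt m)+\ell N\Big)
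=\big(N+m^{3/2}\sqrt N\big)\ell^{O(1)},
\]
where we used $m\le N$. The number of rounds is $O(T\ell^2)$. The bound on
query vectors follows from Lemma~\ref{lem:bounds} and the proof of
Lemma~\ref{lem:qn}.\qed

\subsection{Proof of Theorem~\ref{thm:nfree}}
In both parts, the indices $i_1,\dots,i_{n'}$ are drawn independently and
uniformly using the shared randomness. Machines with no sampled example
contribute zeros and follow the common part of the computation.

\paragraph{Part 1.}
Denote the norm by $\|\cdot\|_\circ$ and the average loss by $f=P-g$. Given an
anchor $\tilde w\in\dom g$, define
\[
b_i(w)=\phi_i(a_i^\top w)-\phi_i'(a_i^\top\tilde w)\,a_i^\top w,\qquad
\widehat P(w)=\frac1{n'}\sum_{j=1}^{n'}b_{i_j}(w)
+\nabla f(\tilde w)^\top w+g(w).
\]
Then $\E\widehat P=P$, and $\nabla b_i(w)=\Delta_i(w)a_i$ with
$\Delta_i(w)=\phi_i'(a_i^\top w)-\phi_i'(a_i^\top\tilde w)$.

Let $\hat w$ minimize $\widehat P$. Let $\hat w'$ be the minimizer when $i_1$
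is replaced by an independent uniform index $i$. Adding the two strong
convexity inequalities and using the convexity of $b_i$ and $b_{i_1}$ gives
\[
\|\hat w-\hat w'\|_\circ\le\frac{\kappa}{n'}
\big(|\Delta_i(\hat w)|+|\Delta_{i_1}(\hat w')|\big).
\]
The two terms in parentheses have the same distribution. Since
$\E\widehat P(\hat w)\le P^*$, exchangeability gives
\[
\E P(\hat w)-P^*\le\E[P(\hat w)-\widehat P(\hat w)]
=\E[b_i(\hat w)-b_i(\hat w')]\le\frac{2\kappa}{n'}\E\Delta_i(\hat w)^2 .
\]
Let $w^*$ minimize $P$. For every $w\in\dom g$, smoothness and optimality give
\[
\E_i\big(\phi_i'(a_i^\top w)-\phi_i'(a_i^\top w^*)\big)^2
\le2\big(f(w)-f(w^*)-\nabla f(w^*)^\top(w-w^*)\big)\le2(P(w)-P^*).
\]
Thus $\E\Delta_i(\hat w)^2\le4(\E P(\hat w)-P^*)+4(P(\tilde w)-P^*)$. With
$n'=\lceil24\kappa\rceil$, we conclude that
\[
\E P(\hat w)-P^*\le\tfrac12\big(P(\tilde w)-P^*\big).
\]

One allreduce of $\tO(d)$ bits gives $\nabla f(\tilde w)$ accurately enough to
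change $\widehat P$ by at most $\epsilon'$ on $\dom g$. The resulting problem
has $n'$ examples and satisfies Assumption~\ref{as:erm} with scale
$\mathrm{poly}(B,\kappa)$. Solve it to accuracy $\epsilon'$ by
Theorem~\ref{thm:erm}, using $\tO(d+\kappa^3)$ bits.

On success, the output $w$ satisfies
$\widehat P(w)\le\widehat P(\hat w)+3\epsilon'$, and hence
$\|w-\hat w\|_\circ\le\sqrt{6\kappa\epsilon'}$. The difference $P-\widehat P$
is $4B$-Lipschitz in $\|\cdot\|_\circ$, so
$P(w)\le P(\hat w)+3\epsilon'+4B\sqrt{6\kappa\epsilon'}$. Failure has
probability at most $\epsilon'$, and even then $w\in\dom g$, where
$P-P^*=O(B^3)$. For a suitable $\epsilon'=(\epsilon/B\kappa)^{O(1)}$, a stage
therefore halves the expected gap up to an additive $\epsilon/12$. After
$O(\log(B/\epsilon))$ stages the expected gap is at most $\epsilon/3$.
Markov's inequality finishes the proof.

\paragraph{Part 2.}
Let $\widehat P(w)=\frac1{n'}\sum_j\phi_{i_j}(a_{i_j}^\top w)+g(w)$.
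Symmetrization and the contraction principle give
$\E\sup_{\dom g}(P-\widehat P)\le2R/\sqrt{n'}$, and $\E\min\widehat P\le P^*$.
Take $n'=\lceil(12R/\epsilon)^2\rceil$ and minimize $\widehat P$ by
Theorem~\ref{thm:erm}, with expected error at most $\epsilon/6$. Then
$\E P(w)-P^*\le\epsilon/3$, and Markov's inequality applies again.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}
For the first claim, machine $k$ holds one example $a_k\in\{0,1\}^d$ with loss
$z\mapsto-z$. Then $P^*=-\|a_1+a_2\|_\infty$. This equals $-2$ if the supports
intersect and is at least $-1$ otherwise. Given a common $(1/5)$-optimal $w$,
the machines can tell these cases apart with $O(1)$ more bits. Set
disjointness needs $\Omega(d)$ bits \citep{KS92}.

For the second claim, put $n'=n-2$ and $d'=d-n'$, and write the variable as
$(w,w')\in\R^{d'}\times\R^{n'}$. Machine 1 holds
$M\in\{0,1\}^{n'\times d'}$, with rows $M_a$, and machine 2 holds an index
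$(i,j)$. Up to an additive constant, their losses are
\[
\sum_{a=1}^{n'}\max\{0,\ M_aw+w'_a-\tfrac12\}\qquad\text{and}\qquad
2\theta,\quad\theta\coloneqq|w_j-\tfrac12|+|w_i'-\tfrac12| .
\]
If $M_{ij}=0$, the point with $w_j=w_i'=1/2$ and all other coordinates zero
has total loss zero. If $M_{ij}=1$, then at any feasible point the other
coordinates have $\ell_1$ norm at most $\theta$. So $M_iw+w_i'\ge1-2\theta$,
and the total loss is at least $1/2$. An estimate of $P^*$ within $1/5$
therefore reveals $M_{ij}$. The one-way complexity of the index problem is
$\Omega(n'd')=\Omega(nd)$ \citep{KNR99}.\qed

\end{document}
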